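\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\def\S{\mathbf{S}}
\def\B{\mathbf{B}}
\def\F{\mathbf{F}}
\def\K{\mathbf{K}}
\def\Q{\mathbf{Q}}
\def\U{\mathbf{U}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf Dimension-free semidefinite approximations of quadratic images of semi-algebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\S\subset\R^n$ be a compact semi-algebraic set and $f:\R^n\to\R^m$ a polynomial map. Magron, Henrion and Lasserre gave two semidefinite hierarchies of outer approximations of $\F=f(\S)$. We bound their errors independently of the number $n$ of eliminated variables, provided that $f$ and the constraints are polynomials in a fixed number of quadratic functions. For $m$ quadratic forms on a ball or a sphere, the excess volume of the second hierarchy at order $r$ is at most $C(m)/r$ in every dimension, and $1/r$ is the optimal rate for its value. The main step is an approximate S-lemma for any number $\ell$ of quadratic functions: Putinar certificates with tolerance $\delta$ exist in degree $O(\ell^3\delta^{-1/2}\log(2/\delta))$, with an absolute constant. In particular, Lasserre's hierarchy for a quadratic objective on an intersection of $s$ ellipsoids has relative error $O(s^8\log^2r/r^2)$, whatever the dimension and the data.
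\end{abstract}

\section{Introduction}

Let $f:\R^n\to\R^m$ be a polynomial map of degree $d\ge1$, and let
\[
\S:=\{x\in\R^n: g_1(x)\ge0,\dots,g_s(x)\ge0\}
\]
be compact. The image $\F:=f(\S)$ lies in a simple set $\B\subset\R^m$, such as a box. Projections, joint numerical ranges and the attainable sets of multicriteria problems are all of this form.

Magron, Henrion and Lasserre~\cite{MHL}, building on~\cite{HLS,Las15}, enclose $\F$ in a superlevel set of one polynomial, computed by a semidefinite program of order $r$. They give two such hierarchies, Method~1 and Method~2, and prove convergence in volume without a rate. Their motivation is the cost of exact quantifier elimination, which is exponential in $n$. The program of order $r$ has size $n^{O(r)}$ when the other parameters are fixed. The decisive question is therefore whether the order needed for a given accuracy grows with $n$.

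The known convergence rates do not answer it. The bounds for volume computation~\cite{KH,STL} depend on the dimension. The bound of Fang and Fawzi~\cite{FF} on the sphere is of order $(n/r)^2$, so it needs $r$ of order $n$. For a fixed instance, the dependence of Putinar's theorem on $r$ was recently settled~\cite{BGH,ZG}: the worst-case error is of order $\log^4r/r^2$, and $r^{-4}$ under a constraint qualification. There the constants depend on the instance, and in particular on $n$. Orders independent of $n$, or logarithmic in $n$, are known for some optimization problems on spheres~\cite{BKS14,BH}, with errors measured in norms that can be much larger than the supremum norm.

Quadratic data are the natural place to look for a positive answer. For one constraint, the S-lemma gives exact certificates of order one in every dimension~\cite{PT}. This fails for two constraints. For $s$ concentric ellipsoids, the first relaxation can lose a factor of order $\log s$~\cite{NRT}. Systems of polynomials in a fixed number of quadratic functions can nevertheless be solved in polynomial time by algebraic methods~\cite{Bar,GP,Bie}. Those algorithms give no bound on the degree of sum of squares certificates.

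\paragraph*{Contribution and general methodology}
We work with the class of Grigoriev and Pasechnik~\cite{GP}: the $f_i$ and $g_j$ are polynomials of degree at most $D$ in $\ell$ quadratic functions of $x$. The quadratic functions may be dense, indefinite and of full rank. We leave the semidefinite programs unchanged, so they make no use of this factorization. None of the following bounds depends on $n$.
\begin{enumerate}
\item A normalized polynomial of this class that stays nonnegative when the constraints are relaxed by $\delta$ has a Putinar certificate with error $3\delta$ and order $O(\delta^{-1/2}\log(2/\delta))$ (Theorem~\ref{th:cert}). No constraint qualification is assumed.
\item Both methods approximate $\F$ at explicit rates, up to a relaxation of the constraints by $O(\log^2r/r^2)$ (Theorems~\ref{th:m1} and~\ref{th:m2}).
\item The $t$-neighborhood of the image of a sphere under $m$ quadratic forms adds a volume $O(t)$ (Theorem~\ref{th:tube}). It follows that Method~2 has excess volume $O(1/r)$ for such images. For arbitrary quadratic data, the same rate holds on average over the right-hand sides of the constraints (Corollaries~\ref{cor:ball} and~\ref{cor:avg}).
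\end{enumerate}

The certificates come from a rounding theorem (Theorem~\ref{th:round}). Suppose that a pseudo-expectation gives the quadratic functions values that are far from those at every point. Then some linear combination of them has at most $2\ell$ positive eigenvalues and witnesses this discrepancy. Conditioning on the corresponding eigenvectors halves the volume of a convex body in $\R^\ell$ attached to the covariance matrix. Hence it is enough to condition on $O(\ell^2\log(2\ell/\delta))$ adaptively chosen linear forms, instead of on all $n$ coordinates.

Several ingredients have precedents. Reweighting pseudo-expectations by squares is a technique of~\cite{BKS14,BKS17}; see~\cite{JWX} for recent developments. The link between the index of a pencil and the solvability of quadratic equations goes back to Agrachev~\cite{Agr}. Barvinok and Rudelson~\cite{BR} give a different condition under which a solution of the first relaxation implies a true solution. Volume halving is the principle of the method of central sections~\cite{Lev}. Our kernel is a truncated Bohman--Korovkin kernel; squared kernels and truncated analytic squares are used for degree bounds in~\cite{GKV,ZG}. The tube estimate is in the spirit of the curvature theory for differences of convex functions~\cite{PR}.

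\paragraph*{Structure of the paper}
Section~\ref{sec:not} fixes the notation and constructs the kernel. Section~\ref{sec:round} proves the rounding theorem and derives the certificates. Sections~\ref{sec:m1} and~\ref{sec:m2} treat the two methods. Section~\ref{sec:tube} contains the tube estimate and Section~\ref{sec:app} the applications. Section~\ref{sec:disc} discusses sharpness.

\section{Notation and Definitions}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, $\U_k$ for the closed unit ball of $\R^k$, and $\U:=\U_n$. The truncated quadratic module $\Q_r(\S)$ consists of the polynomials $\sigma_0+\sum_j\sigma_jg_j$, where the $\sigma_j$ are sums of squares (SOS) and each term has degree at most $2r$. The modules $\Q_r(\B)$ and $\Q_r(\K)$, with $\K:=\S\times\B$, are defined in the same way. The module $\Q_r(\U)$ has the single generator $1-|x|^2$, so that $\Q_a(\U)\,\Q_b(\U)\subset\Q_{a+b}(\U)$.

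A \emph{normalized quadratic map} is a map $q:\R^n\to\R^\ell$ whose components have degree at most two, satisfy $|q_i|\le1$ on $\U$, and end with $q_\ell=|x|^2$. The symmetric matrix $A_i$ of the quadratic part of $q_i$ then satisfies $\|A_i\|\le2$. We put
\[
A(\lambda):=\sum_i\lambda_iA_i,\qquad \cA(X):=(\tr A_iX)_i .
\]
For an integer $D\ge1$, let
\[
\cP:=\Big\{\sum_{|\beta|\le D}c_\beta\, q(x)^\beta:\ \sum_\beta|c_\beta|\le1\Big\}.
\]

\begin{assumption}\label{hyp}
The polynomials $f_i$ and $g_j$ belong to $\cP$, and $1-|x|^2\in\Q_1(\S)$. Moreover $\F\subset\B$, and $1-y_i^2\in\Q_1(\B)$ for $i=1,\dots,m$.
\end{assumption}

After scaling, every instance of~\cite{MHL} satisfies this assumption with $q=(x,|x|^2)$. Our interest is in the case where $\ell$ is fixed and $n$ is large. Unless stated otherwise, $C$ and $r_0$ denote constants that depend only on $(\ell,D,m)$ and may change from line to line. For $\delta>0$, the relaxed sets are
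\[
\S^\delta:=\{x:|x|^2\le1+\delta,\ g_j(x)\ge-\delta\ \ \forall j\},\qquad
\F^\delta:=f(\S^\delta)+[-\delta,\delta]^m .
\]

\paragraph*{Pseudo-expectations}
A \emph{pseudo-expectation of order $r$ on $\S$} is a linear functional $L$ on polynomials of degree at most $2r$ that is nonnegative on $\Q_r(\S)$ and has $L(1)=1$. Its mean is $\bar x:=L(x)$, and its covariance is $L((x-\bar x)(x-\bar x)^T)\succeq0$. If $L(h^2)>0$, the \emph{reweighting} $p\mapsto L(h^2p)/L(h^2)$ is a pseudo-expectation of order $r-\deg h$. We use three standard facts.
\begin{itemize}
\item[(F1)] A polynomial of degree at most $2a$ that is nonnegative on $[-1,1]$ equals $\sigma_0+(1-t^2)\sigma_1$, with $\sigma_0,\sigma_1$ SOS and both terms of degree at most $2a$. Its composition with $e\cdot x$, for a unit vector $e$, thus lies in $\Q_a(\U)$.
\item[(F2)] If $p\in\cP$, then $1\pm p\in\Q_D(\U)$, and so $1-p^2\in\Q_{2D}(\U)$. Indeed $1\pm q_i\in\Q_1(\U)$ by the S-lemma, and $2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$.
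\item[(F3)] Suppose $1-|x|^2\in\Q_1(\S)$ and $\deg p\le 2r$. If $L(p)\ge0$ for all pseudo-expectations of order $r$ on $\S$, then $p+\eta\in\Q_r(\S)$ for all $\eta>0$. This follows by separation, because $1$ is an interior point of $\Q_r(\U)\subset\Q_r(\S)$.
\end{itemize}
We also use that the integral of a function with values in a finite-dimensional convex cone belongs to that cone.

\paragraph*{A polynomial kernel}
Fix an integer $k\ge1$. Let $\nu$ be either the counting measure on $(\pi/k)\mathbb Z$ or the measure $(k/\pi)\,dz$ on $\R$.

\begin{lemma}\label{lem:ker}
There are an even function $\psi$, independent of $k$, and real polynomials $P_z(t)$ of degree at most $10k$, whose coefficients are square integrable for $(1+z^2)\,d\nu(z)$, with the following properties. Put $\psi_z(t):=\psi(k(t-z))$. For $|t|\le1$ and both choices of $\nu$,
\begin{gather}
\int\psi_z(t)^2d\nu=1,\qquad \int(t-z)^2\psi_z(t)^2d\nu\le 4/k^2,\label{k1}\\
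1-e^{-k}\le\int P_z(t)^2d\nu\le1,\qquad \int(t-z)^2P_z(t)^2d\nu\le 4/k^2,\label{k2}\\
\int\big(1+(t-z)^2\big)\,\big|P_z(t)^2-\psi_z(t)^2\big|\,d\nu\le e^{-k}.\label{k3}
\end{gather}
\end{lemma}

\begin{proof}
The transform $\hat\chi(z):=2^{-1/2}\int_{-1}^1\chi(\omega)e^{-ik\omega z}d\omega$ is an isometry from $L^2[-1,1]$ into $L^2(\nu)$, by Parseval's or Plancherel's theorem. If $\chi$ is smooth and vanishes at $\pm1$, then $(z-t)\hat\chi$ is the transform of $(\chi'-ikt\chi)/(ik)$.

Let $\varphi(\omega):=\cos(\pi\omega/2)$, so that $\|\varphi\|_2=1$ and $\|\varphi'\|_2=\pi/2$. Let $E$ be the Taylor polynomial of $\exp$ of degree $10k$. Define $\psi_z(t)$ and $\tilde P_z(t)$ as the transforms of $\varphi(\omega)e^{ik\omega t}$ and $\varphi(\omega)E(ik\omega t)$. Both are real because $\varphi$ is even. The coefficients of $\tilde P_z$ are multiples of the transforms of $\omega^j\varphi$, which gives their integrability.

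On the segment $[-ik,ik]$, both $|E-\exp|$ and $|E'-E|$ are at most $k^{10k}/(10k)!\le\tau:=3^{-10k}$. With norms taken in $L^2(\nu)$, we obtain
\[
\|\psi_z\|_2=1,\quad\|(z-t)\psi_z\|_2=\frac{\pi}{2k},\quad
\|\tilde P_z-\psi_z\|_2\le\tau,\quad\|(z-t)(\tilde P_z-\psi_z)\|_2\le3\tau .
\]
Put $P_z:=\tilde P_z/(1+\tau)$. Then~\eqref{k1} and the upper bounds in~\eqref{k2} follow. By the Cauchy--Schwarz inequality, the left side of~\eqref{k3} is at most $2\tau\cdot2+5\tau\cdot4\le e^{-k}$. This also gives the lower bound in~\eqref{k2}.
\end{proof}

For $y,z,v\in\R^m$, put
\[
J(y,z):=\prod_{i=1}^m\frac k\pi P_{z_i}(y_i)^2,\qquad
\kappa(v):=\prod_{i=1}^m\frac k\pi\psi(kv_i)^2,\qquad
a(t):=\frac k\pi\int_\R P_\zeta(t)^2d\zeta .
\]
Then $J(\cdot,z)$ is the square of a polynomial of degree at most $10mk$, the polynomial $a$ is SOS, and $\int J(y,z)\,dz=\prod_ia(y_i)$. The function $\kappa$ is an even probability density. Using~\eqref{k1}--\eqref{k3} and replacing one factor at a time, we get, for $y\in[-1,1]^m$,
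\begin{equation}\label{k4}
\int|v|^2\kappa(v)\,dv\le\frac{4m}{k^2},\qquad
\int(1+|y-z|^2)\,|J(y,z)-\kappa(y-z)|\,dz\le Ce^{-k}.
\end{equation}

\section{Rounding along a quadratic map}\label{sec:round}

\subsection{One step of conditioning}

Let $q:\R^n\to\R^\ell$ be a normalized quadratic map. Let $L$ be a pseudo-expectation on $\U$, with mean $\bar x$ and covariance $\Sigma$. Then $\tr\Sigma\le1$ and $L(q)=q(\bar x)+\cA(\Sigma)$.

\begin{lemma}\label{lem:index}
There is a point $x\in\R^n$ such that, for $\lambda:=L(q)-q(x)$, the matrix $A(\lambda)$ has at most $2\ell$ positive eigenvalues and $\lambda\cdot\cA(\Sigma)=|\lambda|^2$.
\end{lemma}

\begin{proof}
Let $V$ be the kernel of the differential of $q$ at $\bar x$. For $v\in V$ we have $q(\bar x+v)=q(\bar x)+\cA(vv^T)$. Choose $v\in V$ minimizing $|\cA(\Sigma)-\cA(vv^T)|$. A minimizer exists because $A_\ell=I$. Put $x:=\bar x+v$, so that $\lambda=\cA(\Sigma)-\cA(vv^T)$.

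Minimality under rescaling of $v$ gives $\lambda\cdot\cA(vv^T)=0$. Hence $\lambda\cdot\cA(\Sigma)=|\lambda|^2$.

The vectors $w\in V$ with $w^TA_iv=0$ for all $i$ form a subspace of codimension at most $2\ell$ in $\R^n$. For such $w$, replacing $v$ by $v+tw$ changes $\lambda$ into $\lambda-t^2\cA(ww^T)$. Minimality for small $t$ gives $w^TA(\lambda)w=\lambda\cdot\cA(ww^T)\le0$.
\end{proof}

\begin{lemma}\label{lem:cond}
Let $e_1,\dots,e_j$ be unit vectors, and let $L$ have order at least $10kj+1$. There are finitely many polynomials $h_\alpha$ of degree at most $10kj$, with weights $\mu_\alpha:=L(h_\alpha^2)>0$, such that:
\begin{enumerate}
\item $1-\sum_\alpha h_\alpha^2\in\Q_{10kj}(\U)$ and $1-2je^{-k}\le\sum_\alpha\mu_\alpha\le1$.
\item If $\Sigma_\alpha$ is the covariance of the reweighting $L_\alpha$ of $L$ by $h_\alpha^2$, then $\bar\Sigma:=\sum_\alpha\mu_\alpha\Sigma_\alpha$ satisfies $\bar\Sigma\preceq\Sigma$ and $e_i^T\bar\Sigma e_i\le4/k^2$ for all $i$.
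\end{enumerate}
\end{lemma}

\begin{proof}
First let $j=1$. By~\eqref{k2} and Dini's theorem, there is a finite subset of $(\pi/k)\mathbb Z$ such that, summing over it, $0\le1-\sum_zP_z(t)^2\le2e^{-k}$ on $[-1,1]$. Take $h_z:=P_z(e_1\cdot x)$ and discard the polynomials of weight zero. Item~1 follows from (F1).

For $v\in\R^n$, put $\sigma:=(v\cdot(x-\bar x))^2$. Since $(1-\sum h_z^2)\sigma\in\Q_{10k+1}(\U)$,
\[
v^T\bar\Sigma v\le\sum_z\mu_zL_z(\sigma)\le L(\sigma)=v^T\Sigma v .
\]
Similarly, $e_1^T\bar\Sigma e_1\le\sum_zL\big(h_z^2\,(e_1\cdot x-z)^2\big)\le4/k^2$ by~\eqref{k2} and (F1).

For general $j$, apply this construction to each $L_z$ with $e_2$, continue in the same way, and multiply the polynomials obtained. Each step decreases the weighted sum of the covariances, so it preserves the bounds in the earlier directions.
\end{proof}

Fix $\delta\in(0,1/2]$. To a matrix $\Sigma\succeq0$ we attach a convex body in $\R^\ell$ and its volume radius:
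\[
Z(\Sigma):=\{\cA(X):0\preceq X\preceq\Sigma\}+\tfrac\delta4\U_\ell,\qquad
\Psi(\Sigma):=\Big(\frac{\vol Z(\Sigma)}{\vol\U_\ell}\Big)^{1/\ell}.
\]
If $\tr\Sigma\le1$, then $\delta/4\le\Psi(\Sigma)\le3\sqrt\ell$.

\begin{lemma}\label{lem:halve}
Suppose that the vector $\lambda$ of Lemma~\ref{lem:index} has $|\lambda|>\delta$, and let $k\ge8\ell^{3/4}\delta^{-1/2}$. Apply Lemma~\ref{lem:cond} to an orthonormal eigenbasis $e_1,\dots,e_j$ of the positive eigenspace of $A(\lambda)$. Then
\[
\sum_\alpha\mu_\alpha\Psi(\Sigma_\alpha)\le2^{-1/\ell}\,\Psi(\Sigma).
\]
\end{lemma}

\begin{proof}
The Minkowski sum $\sum_\alpha\mu_\alpha Z(\Sigma_\alpha)$ is contained in $Z(\bar\Sigma)$. The Brunn--Minkowski inequality gives $\sum_\alpha\mu_\alpha\Psi(\Sigma_\alpha)\le\Psi(\bar\Sigma)$. It remains to show that $\vol Z(\bar\Sigma)\le\frac12\vol Z(\Sigma)$.

We have $Z(\bar\Sigma)\subset Z(\Sigma)$ because $\bar\Sigma\preceq\Sigma$. The involution $X\mapsto\Sigma-X$ shows that $Z(\Sigma)$ is symmetric about the point $\frac12\cA(\Sigma)$. If $0\preceq X\preceq\bar\Sigma$, then
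\[
\lambda\cdot\cA(X)\le\|A(\lambda)\|\sum_{i=1}^je_i^T\bar\Sigma e_i
\le2\sqrt\ell\,|\lambda|\cdot2\ell\cdot\frac4{k^2}\le\frac\delta4|\lambda| .
\]
Thus every $y\in Z(\bar\Sigma)$ satisfies
\[
\lambda\cdot y\le\tfrac12\delta|\lambda|<\tfrac12|\lambda|^2=\lambda\cdot\tfrac12\cA(\Sigma).
\]
So $Z(\bar\Sigma)$ lies on one side of a hyperplane through the center of $Z(\Sigma)$.
\end{proof}

\subsection{The rounding theorem}

\begin{theorem}\label{th:round}
There is an absolute constant $C_0$ with the following property. Let $q:\R^n\to\R^\ell$ be a normalized quadratic map, let $\delta\in(0,1/2]$, and put
\[
R:=\big\lceil C_0\,\ell^3\,\delta^{-1/2}\log(2/\delta)\big\rceil .
\]
Let $L$ be a pseudo-expectation of order at least $R+1$ on $\U$. Then there are finitely many polynomials $h_\alpha$ of degree at most $R$, with $\mu_\alpha:=L(h_\alpha^2)>0$, and points $x_\alpha\in\R^n$ such that:
\begin{enumerate}
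\item $1-\sum_\alpha h_\alpha^2\in\Q_R(\U)$ and $1-\delta\le\sum_\alpha\mu_\alpha\le1$.
\item The reweighting $L_\alpha$ of $L$ by $h_\alpha^2$ satisfies $|L_\alpha(q)-q(x_\alpha)|\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $T:=\lceil\ell\log_2(24\sqrt\ell/\delta^2)\rceil$ and $k:=\lceil C_1\ell^{3/4}\delta^{-1/2}\rceil$. Since $e^{-k}\le8!/k^8$, we can fix an absolute constant $C_1\ge8$ such that $4\ell Te^{-k}\le\delta/2$. We then fix $C_0$ so that $20\ell kT\le R$.

We build a tree of depth at most $T$. Each node carries a polynomial $h$, the weight $L(h^2)$, and the reweighting of $L$ by $h^2$. The root carries $h=1$. At a node of depth less than $T$, apply Lemma~\ref{lem:index} to its pseudo-expectation. If $|\lambda|\le\delta$, call the node \emph{terminal} and record the point $x$. Otherwise, its children carry the products of $h$ with the polynomials of Lemma~\ref{lem:halve}. Each generation adds at most $20\ell k$ to the degree, so the order of $L$ is sufficient throughout.

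By Lemma~\ref{lem:halve}, the weighted sum of $\Psi$ over the nodes of depth $T$ is at most $2^{-T/\ell}\cdot3\sqrt\ell$. Since $\Psi\ge\delta/4$, these nodes have total weight at most $\delta/2$. By Lemma~\ref{lem:cond}, each generation loses a weight of at most $4\ell e^{-k}$, so the total loss is at most $\delta/2$. The terminal nodes therefore have total weight at least $1-\delta$.

Let the $h_\alpha$ be the polynomials of the terminal nodes. Then $1-\sum h_\alpha^2$ is the sum of the squares at depth $T$ and of the remainders from Lemma~\ref{lem:cond}, each multiplied by the square at its node. Hence it lies in $\Q_R(\U)$.
\end{proof}

Lifting variables extend the theorem to polynomials in $q$.

\begin{corollary}\label{cor:lift}
Let $\delta\in(0,1/2]$ and $R:=\lceil C\delta^{-1/2}\log(2/\delta)\rceil$, with $C=C(\ell,D)$ large enough. If $L$ has order at least $R+D$ on $\U$, then the conclusion of Theorem~\ref{th:round} holds with item~2 replaced by
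\[
|L_\alpha(p)-p(x_\alpha)|\le\delta\quad\text{for all }p\in\cP .
\]
\end{corollary}

\begin{proof}
Introduce a variable $u_\beta$ for each of the $N$ multi-indices with $1\le|\beta|\le D$. Put $\Phi(x):=(x,(q(x)^\beta)_\beta)$. By (F2), $N+1-|\Phi|^2\in\Q_{2D}(\U)$. Composition with $\Phi$ therefore maps the module of order $j$ of the ball $\{|x|^2+|u|^2\le N+1\}$ into $\Q_{2Dj}(\U)$. So $p\mapsto L(p\circ\Phi)$ is a pseudo-expectation of order $\lfloor R/(2D)\rfloor$ on that ball.

After rescaling by factors that depend only on $N$, apply Theorem~\ref{th:round} with accuracy $\delta'\le\delta$ to the quadratic functions
\[
u_\beta,\qquad q_i(x)-u_{\epsilon_i},\qquad u_{\beta+\epsilon_i}-u_\beta u_{\epsilon_i}\ \ (|\beta|<D),\qquad|x|^2+|u|^2,
\]
where $\epsilon_i$ is the $i$th unit multi-index. Compose the resulting polynomials with $\Phi$ to obtain the $h_\alpha$. Item~1 is preserved.

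The functions of the second and third kinds vanish identically after composition with $\Phi$. They are therefore $O(\delta')$ at the points $(x_\alpha,u_\alpha)$. Also $u_{\alpha,\beta}=L_\alpha(q^\beta)+O(\delta')$, and $|L_\alpha(q^\beta)|\le1$ by (F2). Induction on $|\beta|$ gives $u_{\alpha,\beta}=q(x_\alpha)^\beta+O(\delta')$. All implied constants depend only on $(\ell,D)$. It suffices to take for $\delta'$ a small multiple of $\delta$.
\end{proof}

\subsection{Dimension-free certificates}

The next theorem uses only half of the order. The other half is kept for the kernel.

\begin{theorem}\label{th:cert}
There are constants $C$ and $r_0$, depending only on $(\ell,D)$, such that the following holds under Assumption~\ref{hyp} for all $r\ge r_0$, with
\[
\delta=\delta_r:=C\,\frac{\log^2r}{r^2}\le\frac12 .
\]
\begin{enumerate}
\item If $p\in\cP$ is nonnegative on $\S^\delta$, then $p+3\delta\in\Q_{\lfloor r/2\rfloor}(\S)$.
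\item If $z\in\R^m$ and $c<(1-\delta)\dist(z,\F^\delta)^2$, then $|f-z|^2-c\in\Q_{\lfloor r/2\rfloor}(\S)$.
\end{enumerate}
The distance to the empty set is understood to be $+\infty$.
\end{theorem}

\begin{proof}
For suitable $C$ and $r_0$, the number $R$ of Corollary~\ref{cor:lift} satisfies $R+2D\le\lfloor r/2\rfloor$. Let $L$ be a pseudo-expectation of order $\lfloor r/2\rfloor$ on $\S$. It is also one on $\U$, so the corollary applies. Put $\rho:=1-\sum h_\alpha^2\in\Q_R(\U)$, so that $L(\rho)\le\delta$.

The weights $h_\alpha^2$ are squares, so $L_\alpha(g_j)\ge0$ and $L_\alpha(|x|^2)\le1$. Hence $x_\alpha\in\S^\delta$ and $L_\alpha(f)\in\F^\delta$.
\begin{enumerate}
\item By (F2), $\rho(1+p)\in\Q_{R+D}(\U)$, so $L(\rho p)\ge-\delta$. Also $L_\alpha(p)\ge p(x_\alpha)-\delta\ge-\delta$. Thus $L(p)=\sum\mu_\alpha L_\alpha(p)+L(\rho p)\ge-2\delta$.
\item Since $\rho\,|f-z|^2\in\Q_{R+2D}(\U)$, the Cauchy--Schwarz inequality for each $L_\alpha$ gives
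\[
L(|f-z|^2)\ge\sum_\alpha\mu_\alpha|L_\alpha(f)-z|^2\ge(1-\delta)\dist(z,\F^\delta)^2 .
\]
\end{enumerate}
Both claims now follow from (F3).
\end{proof}

In the next two sections we take $\delta:=\delta_r$ and $k:=\lfloor r/(40mD)\rfloor$. Then $J(y,z)$ and $J(f(x),z)$ are squares of polynomials of degree at most $r/2$, in $y$ and in $x$ respectively.

\section{Method 1: existential quantifier elimination}\label{sec:m1}

Let $\S$ be nonempty. Method~1 approximates $-\dist(\cdot,\F)^2$ from above. Up to an additive constant, its optimal value is
\begin{equation}\label{sdp1}
\begin{aligned}
e^1_r:=\inf_u\quad&\int_\B\big(u(y)+\dist(y,\F)^2\big)\,dy\\
\text{s.t.}\quad&u(y)+|y-f(x)|^2\in\Q_r(\K),\qquad\deg u\le2r .
\end{aligned}
\end{equation}
For feasible $u$ the integrand is nonnegative, so $e^1_r$ is an $L_1$ error. The outer approximation is $\F^1_r:=\{y\in\B:u(y)\ge0\}$ for an optimal $u$. Here and in Method~2, if the infimum is not attained, any feasible solution within $r^{-2}$ of it may be used.

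\begin{theorem}\label{th:m1}
Under Assumption~\ref{hyp}, let $\Delta_r$ be the Hausdorff distance between $\F$ and $\F^{\delta_r}$. Then $e^1_r\le C(\delta_r+\Delta_r)$ for all $r\ge r_0$.
\end{theorem}

\begin{proof}
Put $\varrho(z):=\dist(z,\F^\delta)$. By Theorem~\ref{th:cert},
\[
|f-z|^2-(1-\delta)\varrho(z)^2+\delta\in\Q_{\lfloor r/2\rfloor}(\S)\quad\text{for all }z.
\]
Multiply by $J(y,z)$, write $f-z=(f-y)+(y-z)$, and integrate in $z$. This gives
\begin{equation}\label{eq:m1}
\textstyle\prod_ia(y_i)\,|f-y|^2+2\,b(y)\cdot(f-y)+c(y)\in\Q_r(\K),
\end{equation}
where
\[
b(y):=\int J(y,z)(y-z)\,dz,\qquad
c(y):=\int J(y,z)\big(|y-z|^2-(1-\delta)\varrho(z)^2+\delta\big)\,dz
\]
have degree at most $20mk$. By~\eqref{k2} and (F1),
\[
\textstyle1-\prod_ia(y_i)=\sum_i(1-a(y_i))\prod_{j<i}a(y_j)\in\Q_{10mk}(\B).
\]
Add to~\eqref{eq:m1} the product of this polynomial with $|f-y|^2$, and also the SOS polynomial $\delta^{-1}|\delta(f-y)-b|^2$. The result is $(1+\delta)|f-y|^2+c+|b|^2/\delta$. Hence
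\[
u:=\frac{c+|b|^2/\delta}{1+\delta}
\]
is feasible for~\eqref{sdp1}.

The set $\F^\delta$ lies in a ball of radius $C$, so $\varrho(z)^2\le C(1+|y-z|^2)$ for $y\in\B$. Since $\kappa$ is even, \eqref{k4} gives $|b|\le Ce^{-k}$ on $\B$. As $k^{-2}\le C\delta$, it also gives
\[
u\le-\kappa*\varrho^2+C\delta\quad\text{on }\B .
\]

Now $\varrho(z)^2=|z|^2-H(z)$, where $H(z):=\max_{\zeta\in\F^\delta}(2\zeta\cdot z-|\zeta|^2)$ is convex and $C$-Lipschitz. Therefore
\[
\varrho(y)^2-(\kappa*\varrho^2)(y)\le\frac12\int\kappa(v)\big(H(y+v)+H(y-v)-2H(y)\big)\,dv .
\]
The second difference of $H$ is nonnegative. Its integral in $y$ along a line parallel to $v$ equals $|v|^2$ times the total increase of the slope of $H$ on that line. Its integral over $\B$ is thus at most $C|v|^2$. With~\eqref{k4} we conclude that $\int_\B(u+\varrho^2)\le C\delta$. Finally, $\dist(\cdot,\F)^2\le\varrho^2+C\Delta_r$ on $\B$.
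\end{proof}

For example, suppose that the $g_j$ are concave and that $g_j(x_0)\ge\gamma>0$ for some $x_0$ and all $j$. If $x\in\S^\delta$, then $(\gamma x+\delta x_0)/(\gamma+\delta)\in\S$. Since $f$ is $C$-Lipschitz on $2\U$, we get $\Delta_r\le C\delta_r/\gamma$, and so $e_r^1\le C\log^2r/(\gamma r^2)$.

\section{Method 2: support of image measures}\label{sec:m2}

Method~2 approximates the indicator function of $\F$ from above. Its error is
\begin{equation}\label{sdp2}
\begin{aligned}
e^2_r:=\inf_{v,w}\quad&\int_\B w(y)\,dy-\vol\F\\
\text{s.t.}\quad&v\circ f\in\Q_{rd}(\S),\qquad w-1-v\in\Q_r(\B),\qquad w\in\Q_r(\B).
\end{aligned}
\end{equation}
The outer approximation is $\F^2_r:=\{y\in\B:w(y)\ge1\}$ for an optimal $w$. It contains $\F$, and $\vol(\F^2_r\setminus\F)\le e^2_r$ because $w\ge0$ on $\B$. Put
\[
V_r(t):=\vol\big((\F^{\delta_r}+t\U_m)\setminus\F\big).
\]

\begin{theorem}\label{th:m2}
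Under Assumption~\ref{hyp}, the following holds for all $r\ge r_0$.
\begin{enumerate}
\item One has
\[
e^2_r\le\frac C{r^2}\Big(1+\int_{1/r}^1\frac{V_r(t)}{t^3}\,dt\Big).
\]
\item Some feasible $w$ satisfies the same bound and also
\[
\F\subset\{y\in\B:w(y)\ge1\}\subset\F^{\delta_r}+(C/r)\,\U_m .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\varrho(z):=\min\{1,\dist(z,\F^\delta)\}$ and $\gamma:=(1-e^{-k})^{-m}$. Define
\[
\theta(y,z):=\begin{cases}1&\text{if }\varrho(z)\le1/k,\\ 4|y-z|^2/\varrho(z)^2&\text{otherwise,}\end{cases}
\qquad w(y):=\gamma\int J(y,z)\,\theta(y,z)\,dz .
\]
The polynomial $w$ is SOS of degree at most $2r$, and
\[
w\circ f-1=\gamma\int J(f,z)\big(\theta(f,z)-1\big)\,dz+\Big(\gamma\prod_ia(f_i)-1\Big).
\]
By Theorem~\ref{th:cert}, $\theta(f,z)-1\in\Q_{\lfloor r/2\rfloor}(\S)$ for every $z$, so the integral lies in $\Q_r(\S)$. By~\eqref{k2}, (F1) and (F2), each $a(f_i)/(1-e^{-k})$ lies in $1+\Q_{20kD}(\U)$, so the last term lies in $\Q_r(\U)$. Hence $(v,w)$ is feasible with $v:=w-1$.

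Since $\theta\le1+4k^2|y-z|^2$, the estimate~\eqref{k4} gives
\begin{equation}\label{eq:w}
w(y)\le\int\kappa(y-z)\,\theta(y,z)\,dz+Ck^2e^{-k}\qquad(y\in\B).
\end{equation}

\begin{enumerate}
\item Integrate~\eqref{eq:w} over $\B$, and split the range of $z$ into the regions $\varrho\le1/k$, $1/k<\varrho<1$ and $\varrho=1$. Integrate first in $y$ on the first two regions, and first in $z$ on the third. This gives
\[
\int_\B w-\vol\F\le V_r(1/k)+\frac{16m}{k^2}\Big(\int_{1/k<\varrho<1}\frac{dz}{\varrho(z)^2}+\vol\B\Big)+Ck^2e^{-k}.
\]
Write $\varrho^{-2}=1+2\int_\varrho^1t^{-3}dt$. The integral in $z$ is then at most $V_r(1)+2\int_{1/k}^1V_r(t)t^{-3}dt$, and $V_r(1)\le C$. Since $V_r$ is nondecreasing, $V_r(1/k)\le Ck^{-2}\int_{1/k}^1V_r(t)t^{-3}dt$. The claim follows because $r/C\le k\le r$.

\item Let $\Lambda>1$, and let $y\in\B$ satisfy $\varrho(y)\ge2\Lambda/k$. If $|y-z|\le\Lambda/k$, then $\varrho(z)\ge\Lambda/k$. These $z$ contribute at most $16m/\Lambda^2$ to the integral in~\eqref{eq:w}. The other $z$ contribute at most
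\[
\int_{|v|>\Lambda/k}(1+4k^2|v|^2)\,\kappa(v)\,dv,
\]
which does not depend on $k$ and tends to $0$ as $\Lambda\to\infty$. Choose $\Lambda=\Lambda(m)$ so that the two contributions sum to at most $1/2$. For $r\ge r_0$ we then have $2\Lambda/k\le1$ and $w(y)<1$.\qedhere
\end{enumerate}
\end{proof}

\section{Neighborhoods of quadratic images}\label{sec:tube}

To use Theorem~\ref{th:m2} uniformly in $n$, we need a bound on $V_r$. The usual tube estimates for semi-algebraic sets involve the degree of the boundary, which grows with $n$. The following estimate does not.

\begin{theorem}\label{th:tube}
Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices of norm at most $1$, and let $W:=\{(x^TA_ix)_i:|x|=1\}$. Put $\rho:=(2m+1)\sqrt m$. For all $t>0$,
\[
\vol\big((W+t\U_m)\setminus W\big)\le(m+1)\big((\rho+t)^m-\rho^m\big)\vol\U_m .
\]
\end{theorem}

\begin{proof}
For $0\le j\le n$, let $G_j:=\{\cA(X):0\preceq X\preceq I,\ \tr X=j\}$. This is a compact convex subset of $j\sqrt m\,\U_m$. For $j<n$, let $\Gamma_j$ be the semi-algebraic set of triples $(\xi,c,b)$ such that $0<|\xi|\le t$, the point $c$ maximizes the linear form $\xi$ on $G_{j+1}$, and $b$ is the \emph{unique} maximizer of $\xi$ on $G_j$. Put
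\[
\pi_\pm(\xi,c,b):=\xi+c\pm b .
\]

\emph{Step 1: the sets $\pi_-(\Gamma_j)$ with $j\le m$ cover $(W+t\U_m)\setminus W$.}
Let $y$ belong to the latter set, let $\cA(xx^T)$ be a nearest point of $W$, and put $\xi:=y-\cA(xx^T)\neq0$. The first-order condition reads $A(\xi)x=\eta x$ for some $\eta\in\R$. In particular, $x,A_1x,\dots,A_mx$ span a space of dimension at most $m$.

If a unit vector $v$ is orthogonal to this space, the image of $x\cos\phi+v\sin\phi$ is $\cA(xx^T)+\sin^2\phi\;\cA(vv^T-xx^T)$. Minimality gives $v^TA(\xi)v\le\eta$. So the number $j$ of eigenvalues of $A(\xi)$ strictly above $\eta$ is at most $m$.

Let $\Pi$ be the spectral projection for these eigenvalues. By Ky Fan's principle, $b:=\cA(\Pi)$ is the unique maximizer of $\xi$ on $G_j$, and $c:=\cA(\Pi+xx^T)$ is a maximizer on $G_{j+1}$. Thus $y=\xi+c-b\in\pi_-(\Gamma_j)$.

\emph{Step 2: the map $\pi_+$.}
Put $G:=G_j+G_{j+1}\subset\rho\U_m$. On $\Gamma_j$, the point $c+b$ is the metric projection of $\xi+c+b$ onto $G$. So the value of $\pi_+$ determines $\xi$, then $b$, and then $c$. Hence $\pi_+$ is injective, $\dim\Gamma_j\le m$, and $\pi_+(\Gamma_j)\subset(G+t\U_m)\setminus G$. Steiner's formula and the monotonicity of intrinsic volumes give
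\[
\vol\pi_+(\Gamma_j)\le\big((\rho+t)^m-\rho^m\big)\vol\U_m .
\]

\emph{Step 3: $\vol\pi_-(\Gamma_j)\le\vol\pi_+(\Gamma_j)$.}
Partition $\Gamma_j$ into finitely many smooth semi-algebraic manifolds, on each of which $d\xi$ has constant rank~\cite{BCR}. Pieces of dimension less than $m$ have images of measure zero. By the area formula and the injectivity of $\pi_+$, it suffices to show that $|\det d\pi_-|\le|\det d\pi_+|$ on each piece of dimension $m$.

Since $c$ maximizes $\xi$ on a fixed set, the $1$-form $\xi\cdot dc$ vanishes on the piece. Taking its exterior derivative shows that the bilinear form $d\xi(v)\cdot dc(v')$ is symmetric. It is positive semidefinite, because $(\xi-\xi')\cdot(c-c')\ge0$ for any two points of $\Gamma_j$. The same statements hold for $b$. Moreover $b$ is constant on the fibers of $\xi$, so $db=0$ on $\ker d\xi$.

Let $E$ be the range of $d\xi$. For $v\in\ker d\xi$ we have $d\pi_\pm(v)=dc(v)$, and this vector lies in $E^\perp$ by symmetry. Thus $d\pi_+$ and $d\pi_-$ are block triangular, with the same diagonal block $\ker d\xi\to E^\perp$. Identify the quotient of the tangent space by $\ker d\xi$ with $E$ through $d\xi$. The other diagonal blocks are then $I+H_c\pm H_b$, where $H_c$ and $H_b$ are positive semidefinite operators on $E$. Simultaneous diagonalization of the forms $I+H_c$ and $H_b$ gives
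\[
|\det(I+H_c-H_b)|\le\det(I+H_c+H_b).
\]
This proves Step~3. Summing over $j$ completes the proof.
\end{proof}

\section{Application examples}\label{sec:app}

\subsection{Quadratic images of balls and spheres}

\begin{corollary}\label{cor:ball}
Let $\S$ be the unit ball or the unit sphere of $\R^n$, and let $\B=[-1,1]^m$, with their standard quadratic descriptions. Let $f_i(x)=x^TA_ix$ with $\|A_i\|\le1$. There are constants $C$ and $r_0$, depending only on $m$, such that for $r\ge r_0$,
\[
\vol(\F^2_r\setminus\F)\le\frac Cr,\qquad e^2_r\le\frac Cr,\qquad
\vol(\F^1_r\setminus\F)\le C\Big(\frac{\log r}r\Big)^{2/3},\qquad e^1_r\le C\,\frac{\log^2r}{r^2}.
\]
\end{corollary}

\begin{proof}
After halving the constraints of $\S$, Assumption~\ref{hyp} holds with $q=(f,|x|^2)$ and $D=1$. By homogeneity, $\Delta_r\le C\delta_r$. The image of the ball is the image of the sphere of $\R^{n+1}$ under the same forms, so Theorem~\ref{th:tube} applies in both cases. It gives $V_r(t)\le C(t+\delta_r)\le Ct$ for $1/r\le t\le1$. Theorems~\ref{th:m1} and~\ref{th:m2} then bound $e^1_r$, $e^2_r$ and $\vol(\F^2_r\setminus\F)$.

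On $\F^1_r\setminus(\F+t\U_m)$, the integrand of~\eqref{sdp1} is at least $t^2$. Hence $\vol(\F^1_r\setminus\F)\le C(t+\delta_r/t^2)$. Take $t=\delta_r^{1/3}$.
\end{proof}

\subsection{Arbitrary quadratic constraints}

Now let $f_i$ and $g_j$ be any polynomials of degree at most two that are bounded by $1$ on $\U$, with $g_1=1-|x|^2$, and let $\B=[-1,1]^m$. This includes projections. For $b\in[0,1]^s$, let $\S_b:=\{x:g_j(x)\ge b_j\ \forall j\}$ and $\F_b:=f(\S_b)$. Let $e^2_r(b)$ be the error of Method~2 for $\S_b$.

\begin{corollary}\label{cor:avg}
There are constants $C$ and $r_0$, depending only on $(m,s)$, such that
\[
\int_{[0,1]^s}e^2_r(b)\,db\le\frac Cr\qquad(r\ge r_0).
\]
\end{corollary}

\begin{proof}
With the generators $(g_j-b_j)/2$, Assumption~\ref{hyp} holds for $q=(f,g,|x|^2)$ and $D=1$. Let $Y\subset\R^{m+s}$ be the image of the quadratic map
\[
\Theta(x,\zeta):=\big(f(x),(g_j(x)-\zeta_j^2)_j\big),\qquad(x,\zeta)\in\R^{n+s}.
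\]
Then $y\in\F_b$ if and only if $(y,b)\in Y$.

Put $\chi(y,b):=3sb_1+\sum_{j\ge2}b_j$. Since $|g_j(x)|\le3(1+|x|^2)$, we have
\[
6s-\chi(\Theta(x,\zeta))\ge1+|x|^2+|\zeta|^2 .
\]
The homogenization of the left side is therefore positive definite, and equals $1$ on an ellipsoidal surface inside $\U_{n+s+1}$. Let $W$ be the image of this surface under the homogenization of $\Theta$. The set $W$ lies in a ball of radius $C$. So Theorem~\ref{th:tube} applies to it after a linear change of variables and a rescaling.

The projective map $z\mapsto z/(6s-\chi(z))$ is a diffeomorphism from $\{\chi<6s\}$ onto $\{\chi<1\}$, and it sends $Y$ onto $W\cap\{\chi<1\}$. It is bi-Lipschitz on bounded subsets of $\{\chi\le6s-1\}$. This half-space contains both $Y$ and $\R^m\times[0,1]^s$.

Let $t\le1$ and $y\in(\F_b^\delta+t\U_m)\setminus\F_b$. Then $|y|\le C$, and $(y,b)$ lies outside $Y$ but within distance $t+C\delta$ of it. Theorem~\ref{th:tube} and Fubini's theorem show that the integral over $b$ of the corresponding $V_r(t)$ is at most $C(t+\delta_r)$. Now integrate the bound of Theorem~\ref{th:m2} over $b$.
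\end{proof}

\subsection{Optimization over an intersection of ellipsoids}

For convex constraints, neither the relaxed set nor any normalization appears in the result. The case $s=2$ is the Celis--Dennis--Tapia problem.

\begin{corollary}\label{cor:ell}
Let $g_1,\dots,g_s$ be concave polynomials of degree at most two that are all positive at some point, and suppose that $\S$ is compact. Let $p$ be any quadratic polynomial, with extreme values $p_{\min}$ and $p_{\max}$ on $\S$, and let $0<\varepsilon\le1$. Then
\[
p-p_{\min}+\varepsilon(p_{\max}-p_{\min})\in\Q_r(\S)
\qquad\text{for all }r\ge Cs^4\varepsilon^{-1/2}\log(2s/\varepsilon),
\]
where $C$ is an absolute constant.
\end{corollary}

\begin{proof}
All constants in this proof are absolute. Move the maximizer of $\sum\log g_j$ to the origin, and scale so that $g_j=1+b_j\cdot x-x^TM_jx$, with $M_j\succeq0$ and $\sum b_j=0$. Since $\S$ contains no line, $\sum(M_j+b_jb_j^T)$ is positive definite. Choose coordinates in which it is the identity. Then $\frac12\U\subset\S$.

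The affine functions $l_j:=1+b_j\cdot x$ lie in $\Q_1(\S)$ and sum to $s$. Hence
\[
s^2-|x|^2=\sum_jg_j+\frac1s\sum_j\Big(l_j^2(s-l_j)+(s-l_j)^2l_j\Big)\in\Q_2(\S).
\]
We may therefore add this constraint, at the cost of one order.

We may assume $p(0)=0$ and $p_{\max}-p_{\min}=1$. On $s\U$ we then have $|g_j|\le3s^2$ and $|p|\le6s^2$. Let $\delta\le1/(3s^2)$, and let $L$ be a pseudo-expectation of order $R+1$ on $\S$. Apply Theorem~\ref{th:round}, rescaled to $s\U$, to the $s+2$ functions $g_j/(3s^2)$, $p/(6s^2)$ and $|x|^2/s^2$.

With $\gamma:=3s^2\delta$, we get $g_j(x_\alpha)\ge-\gamma$. By concavity, $x_\alpha':=x_\alpha/(1+\gamma)\in\S$. The quadratic function $t\mapsto p(tx_\alpha')$ is bounded by $1$ on $[0,1]$, so $p(x_\alpha)\ge p(x_\alpha')-C\gamma$. Hence $L_\alpha(p)\ge p_{\min}-Cs^2\delta$.

As in the proof of Theorem~\ref{th:cert}, the remainder $1-\sum h_\alpha^2$ contributes at least $-6s^2\delta$ to $L(p-p_{\min})$. Thus $L(p)\ge p_{\min}-Cs^2\delta$. Take for $\delta$ a small multiple of $\varepsilon/s^2$, and apply (F3).
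\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

When the data factor through a fixed number of quadratic functions, the errors of the hierarchies of~\cite{MHL} obey bounds that do not involve the number of eliminated variables. In the situations of Section~\ref{sec:app}, any fixed accuracy is reached by a semidefinite program of size polynomial in $n$.

The bound $e^2_r\le C/r$ cannot be improved. Take $m=1$ and $f=x_1^2$ on $\U$, so that $\F=[0,1]\subset\B=[-1,1]$. The sign of the Chebyshev polynomial of the second kind of degree $2r+1$ is orthogonal on $\B$ to all polynomials of degree at most $2r$. Its integral over $\F$ has modulus $\tan\frac{\pi}{4r+4}$. Hence $e^2_r\ge\tan\frac\pi{4r+4}$. This lower bound concerns the value of the program; the superlevel sets themselves may converge faster.

Theorem~\ref{th:cert} is optimal up to its logarithmic factor, according to a result announced with a formal certificate in~\cite[Theorem 2.23]{BGH}. That result gives five quadratic constraints in $\R^3$ with a linear error bound, and a linear objective, for which the error at order $r$ is at least $c/r^2$. So $\delta_r$ cannot be replaced by $o(r^{-2})$. Likewise, the lower bound of order $\log^4r/r^2$ in~\cite[Theorem 2.4]{BGH} shows that $\S^\delta$ cannot be replaced by $\S$. Our proofs use neither result.

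Some restriction on the data is to be expected. A version of Theorem~\ref{th:cert} for arbitrary cubic forms on the ball would give a polynomial-time approximation scheme for the injective norm of $3$-tensors. Such a scheme is ruled out under the exponential time hypothesis~\cite{HM}.

We have not determined the best power of $\ell$ in Theorem~\ref{th:round}, nor whether its logarithm can be removed. We also do not know whether the averaging in Corollary~\ref{cor:avg} can be dropped for inhomogeneous quadratic maps on the ball.

\begin{thebibliography}{99}\small

\bibitem{Agr} A. A. Agrachev. Topology of quadratic maps and Hessians of smooth maps. \emph{J. Soviet Math.} 49, 1990.

\bibitem{BKS14} B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. \emph{STOC}, 2014.

\bibitem{BKS17} B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. \emph{STOC}, 2017.

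\bibitem{Bar} A. Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.} 10, 1993.

\bibitem{BR} A. Barvinok, M. Rudelson. When a system of real quadratic equations has a solution. arXiv:2106.08119.

\bibitem{Bie} D. Bienstock. A note on polynomial solvability of the CDT problem. \emph{SIAM J. Optim.} 26, 2016.

\bibitem{BGH} A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BH} F. Brand\~ao, A. Harrow. Quantum de Finetti theorems under local measurements with applications. \emph{STOC}, 2013.

\bibitem{FF} K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.

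\bibitem{GKV} S. Gribling, E. de Klerk, J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496.

\bibitem{GP} D. Grigoriev, D. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity} 14, 2005.

\bibitem{HM} A. Harrow, A. Montanaro. Testing product states, quantum Merlin--Arthur games and tensor optimization. \emph{J. ACM} 60, 2013.

\bibitem{HLS} D. Henrion, J.-B. Lasserre, C. Savorgnan. Approximate volume and integration for basic semialgebraic sets. \emph{SIAM Review} 51, 2009.

\bibitem{JWX} F. G. Jeronimo, P. Wu, H. Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594.

\bibitem{KH} M. Korda, D. Henrion. Convergence rates of moment-sum-of-squares hierarchies for volume approximation of semialgebraic sets. arXiv:1612.04146.

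\bibitem{Las15} J.-B. Lasserre. Tractable approximations of sets defined with quantifiers. \emph{Math. Program.} 151, 2015.

\bibitem{Lev} A. Yu. Levin. On an algorithm for the minimization of convex functions. \emph{Soviet Math. Dokl.} 6, 1965.

\bibitem{MHL} V. Magron, D. Henrion, J.-B. Lasserre. Semidefinite approximations of projections and polynomial images of semialgebraic sets. \emph{SIAM J. Optim.} 25, 2015. arXiv:1507.06143.

\bibitem{NRT} A. Nemirovski, C. Roos, T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.} 86, 1999.

\bibitem{PR} D. Pokorn\'y, J. Rataj. Normal cycles and curvature measures of sets with d.c.\ boundary. \emph{Adv. Math.} 248, 2013.

\bibitem{PT} I. P\'olik, T. Terlaky. A survey of the S-lemma. \emph{SIAM Review} 49, 2007.

\bibitem{STL} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

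\bibitem{ZG} Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.

\end{thebibliography}
\end{document}
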